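# A SHORT PROOF OF THE RETAIN–FORGET LOWER BOUNDS FOR UNLEARNING WITH PARTIAL INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unlearning algorithm may know the trained model, its Hessian, the samples to be deleted, and most retained samples, and still be unable to imitate retraining. Cheng, Shomorony, and Zhao establish this with a ReLU regression example in which deleting $k$ samples forces retain risk at least $23k/8$ and forget risk at least $25k$. We give a short, self-contained proof of their full theorem on the same example. A linear relation among the inputs and one application of Cauchy–Schwarz identify the trained model. An inequality between two squares then gives both risk bounds, with no minimax theorem or general risk decomposition. The argument lowers the required sample size from $n\ge162k$ to $n\ge65k$. With one additional calculation, it also determines both risks exactly.

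## 1 INTRODUCTION

A request to delete personal data may extend to the models trained on that data. *Machine unlearning* (Bourtoule et al., 2021) aims to honor such a request without training again. Methods based on local curvature (Guo et al., 2020; Golatkar et al., 2020) compute their update from a summary of the retained data, so their accuracy is limited by what that summary reveals.

Cheng et al. (2027) quantify this limit. A collection $\mathcal F$ of observation functions extracts information $I_{\mathcal F}$ from a dataset $D$, which consists of a retained part $D_r$ and a forget set $D_f$ of size $k$. Let $S(I_{\mathcal F})$ be the set of admissible datasets that yield this information. A randomized unlearner $\mathcal U$ sees only $I_{\mathcal F}$, and its output is compared with the retrained model $w_r(D_r)$ in two ways. (1) The **retain risk** measures excess loss on the remaining data:

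$$\mathsf R_{\mathrm r}(I_{\mathcal F}):=\inf_{\mathcal U}\sup_{D\in S(I_{\mathcal F})}\mathbb E_{w\sim\mathcal U(I_{\mathcal F})}\big[L(w;D_r)-\min_{w'}L(w';D_r)\big].$$

(2) The **forget risk** measures disagreement on the deleted inputs:

$$\mathsf R_{\mathrm f}(I_{\mathcal F}):=\inf_{\mathcal U}\sup_{D\in S(I_{\mathcal F})}\mathbb E_{w\sim\mathcal U(I_{\mathcal F})}\sum_{(x,y)\in D_f}\big(\phi_w(x)-\phi_{w_r(D_r)}(x)\big)^2.$$

Their main theorem exhibits datasets that agree on the trained model, the Hessian, the forget set, and all but $k$ retained samples, and for which both risks are $\Omega(k)$.[^1] Theirs is the only earlier proof known to us. It locates the trained model by examining four regions of the weight plane, one of which requires solving an auxiliary quadratic minimization and estimating its solution. It then obtains the risk bounds from Yao's minimax principle and two conditional bias–variance decompositions. We shorten both parts. Appendix A discusses related work and identifies the ideas we inherit.

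[^1]: That paper also circulates as a conference manuscript, whose Theorem 1 omits Property 4 below and the quantifier over $\mathcal F$. We prove the stronger arXiv statement. Our descriptions of the original proof refer to Appendices B and C of the manuscript.

### 1.1 Our Contributions

**A pointwise route to both risks (Section 3).** We bound the average cost of each possible output on two datasets. This elementary step replaces the minimax reformulation, the two decompositions, and their corollary. It needs no compactness or continuity assumptions.

**One estimate for the trained model (Section 4).** We show that activating any sample with an unknown label costs at least $9k$ on the known samples (Lemma 2). This replaces three of the four regions in the original proof, including the auxiliary minimization. It yields the full theorem for every $n\ge65k$ (Theorem 1).

**Exact risks (Section 5).** Giving the two datasets unequal weights produces the optimal retain bound, and the forget bound $25k$ is already optimal (Theorem 2). The proof of Theorem 1 does not depend on this addition.

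## 2 PRELIMINARIES

The model is $\phi_w(x)=\mathrm{ReLU}(w^\top x)$, where $w,x\in\mathbb R^2$ and $\mathrm{ReLU}(z)=\max\{z,0\}$. The function $\mathrm{ReLU}$ is nondecreasing and satisfies $\mathrm{ReLU}(sz)=s\,\mathrm{ReLU}(z)$ for $s\ge0$. The loss is the unnormalized sum

$$L(w;D)=\sum_{(x,y)\in D}(\phi_w(x)-y)^2 .$$

Following Cheng et al. (2027), we take $w_r(D_r)$ to be the minimizer of $L(\cdot\,;D_r)$ of least Euclidean norm.

We let $w$ range over $\mathbb R^2$. The trained, retrained, and optimal unlearned weights below all lie in $[0,5]\times\{1\}$. The results therefore hold unchanged on any hypothesis class, compact or not, that contains this segment.

## 3 A TWO-POINT BOUND FOR RETAIN AND FORGET RISKS

One prediction cannot be close to two distant targets. We use this familiar fact in the following form, verified in Appendix B.1.

**Lemma 1** (Two-point inequality). *For all $z,a,b\in\mathbb R$ and $p\in[0,1]$,*

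$$p(z-a)^2+(1-p)(z-b)^2\ \ge\ p(1-p)(a-b)^2 .$$

For the retain risk, $a$ and $b$ will be two possible labels of one input. For the forget risk, they will be the predictions of two possible retrained models. Since the inequality holds for every $z$, it also holds in expectation for a randomized unlearner.

## 4 LOWER BOUNDS FOR THE HARDNESS EXAMPLE

A sample at which the ReLU is strictly inactive contributes a locally constant term to the loss, so derivatives reveal nothing about its label. In the following construction, the forget set keeps $k$ retained samples in this state.

**Example 1** (Cheng et al., 2027). *Let $k\ge1$, $m=n-2k$, $s_i=1+i/m$, and $t_j=j/k$. The admissible datasets are $D^{(c)}$ for $c\in[-1,0]\cup[1,3]$. Each consists of three blocks, in this order:*

| Block | Indices | Input | Label |
|---|---|---|---|
| Anchor | $1\le i\le m$ | $(0,\ s_i)$ | $s_i$ |
| Masked | $1\le j\le k$ | $h_j=(1,\ -2-t_j/2)$ | $c-t_j/2$ |
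| Forget | $1\le j\le k$ | $v_j=(2,\ 2+t_j)$ | $2+t_j$ |

*The first two blocks form $D_r^{(c)}$, and the third is $D_f$.*

Let $G(w)$ be the combined loss on the anchor and forget blocks. It does not depend on $c$, and it vanishes at $(0,1)$. The main task is to rule out a distant weight that does better than $(0,1)$ by fitting the masked block. We do this with the relation

$$v_j=2h_l+(6+t_j+t_l)\,(0,1)\qquad(1\le j,l\le k).\tag{1}$$

If a weight activates some $h_l$ and nearly fits the anchors, then (1) makes it overshoot every forget label. The next lemma, proved in Appendix B.2, measures the cost.

**Lemma 2** (Cost of activation). *Let $n\ge65k$. If $\phi_w(h_l)>0$ for some $l$, then $G(w)\ge9k$.*

Predicting zero on the whole masked block costs less than $9k$, so activation never pays. This leads to the main theorem, which Cheng et al. (2027) state for $n\ge162k$. The proof is in Appendix B.3.

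**Theorem 1** (Lower bounds). *Let $n\ge65k$. The datasets of Example 1 have the following properties.*

1. ***Common trained model.*** *The unique minimizer of $L(\cdot\,;D^{(c)})$ is $w^\star=(0,1)$.*
2. ***Common forget set.*** *$D_f$ does not depend on $c$.*
3. ***Common curvature.*** *All derivatives of $L(\cdot\,;D^{(c)})$ of positive order exist at $w^\star$ and do not depend on $c$.*
4. ***Common retained subset.*** *The first $n-2k$ samples do not depend on $c$.*
5. ***Different labels.*** *Each masked label takes distinct values for distinct $c$.*
6. ***Different retrained models.*** *If $c\in[1,3]$, then $w_r(D_r^{(c)})=(c+2,1)$, with zero retained loss. If $c\in[-1,0]$, the retained minimizers are the points $(\alpha,1)$ with $\alpha\le2+\frac1{2k}$, and $w_r(D_r^{(c)})=(0,1)$.*

*Let $\mathcal F^\star$ record $w^\star$, the derivatives in Property 3, the forget set, and the anchor block. Then, for every $\mathcal F\subseteq\mathcal F^\star$,*

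$$\mathsf R_{\mathrm r}(I_{\mathcal F})\ge\frac{23}{8}k,\qquad \mathsf R_{\mathrm f}(I_{\mathcal F})\ge25k.$$

*Both bounds hold even when the worst case is replaced by the equal-weight average over $D^{(-1)}$ and $D^{(3)}$.*

The constants come from two gaps. Between $c=-1$ and $c=3$, each masked label changes by $4$, and each retrained prediction on $D_f$ changes by $10$. Lemma 1 turns these gaps into average losses of $4k$ and $25k$. The retain bound subtracts the average loss of retraining, which is at most $9k/8$.

## 5 UPPER BOUNDS: THE EXACT RISKS

Retraining has zero loss at $c=3$. At $c=-1$ its loss is $\beta k$, where

$$\beta:=\frac1k\sum_{j=1}^k\Big(1+\frac{t_j}{2}\Big)^2\le\frac94 .\tag{2}$$

The adversary should therefore give slightly more weight to $c=3$. Appendix C shows that this adjustment is all that separates Theorem 1 from the exact answer.

**Theorem 2** (Exact risks). *In the setting of Theorem 1,*

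$$\mathsf R_{\mathrm r}(I_{\mathcal F})=\Big(2-\frac\beta8\Big)^2k,\qquad \mathsf R_{\mathrm f}(I_{\mathcal F})=25k.$$

*These values are attained by the deterministic outputs $(3+\beta/8,\,1)$ and $(5/2,\,1)$, respectively.*

These outputs are tailored to the admissible class of Example 1. They certify that the constants are sharp, and are not general unlearning methods.

## 6 DISCUSSION AND CONCLUSION

The theorem rests on two facts about the example. The forget set makes it unprofitable to activate the masked samples, so their labels affect neither the trained model nor the derivatives there. After deletion, those labels determine targets that lie far apart. Lemma 2 proves the first fact, and Lemma 1 converts the second into risk bounds.

**Future directions.** (i) What is the smallest ratio $n/k$ at which the datasets still share a trained model? We have not optimized the constant $65$. (ii) Can relations like (1) give equally short certificates for networks with several hidden units?

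## AI USE STATEMENT

This paper, including its proofs, was written by an AI model.

## REPRODUCIBILITY STATEMENT

Appendix B contains the whole proof of Theorem 1, and Appendix C proves Theorem 2. Neither relies on numerical computation or on a result from the cited papers.

## REFERENCES

Lucas Bourtoule, Varun Chandrasekaran, Christopher A. Choquette-Choo, Hengrui Jia, Adelin Travers, Baiwu Zhang, David Lie, and Nicolas Papernot. Machine unlearning. In *IEEE Symposium on Security and Privacy*, pp. 141–159, 2021.

Xiwei Cheng, Ilan Shomorony, and Han Zhao. Retain-forget limits and tradeoffs in machine unlearning with partial information. *arXiv:2612.40003*, 2027.

Badih Ghazi, Pritish Kamath, Ravi Kumar, Pasin Manurangsi, Ayush Sekhari, and Chiyuan Zhang. Ticketed learning-unlearning schemes. *arXiv:2306.15744*, 2023.

Aditya Golatkar, Alessandro Achille, and Stefano Soatto. Eternal sunshine of the spotless net: Selective forgetting in deep networks. In *IEEE/CVF Conference on Computer Vision and Pattern Recognition*, pp. 9304–9312, 2020.

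Chuan Guo, Tom Goldstein, Awni Hannun, and Laurens van der Maaten. Certified data removal from machine learning models. In *International Conference on Machine Learning*, pp. 3832–3842, 2020.

Luka Radić, Vikrant Singhal, and Amartya Sanyal. Why forget-only unlearning needs memorization. *arXiv:2610.10519*, 2026.

Anvith Thudi, Hengrui Jia, Ilia Shumailov, and Nicolas Papernot. On the necessity of auditable algorithmic definitions for machine unlearning. *arXiv:2110.11891*, 2021.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Jingyi Xie, Linjun Zhang, and Sai Li. Efficient machine unlearning with minimax optimality. *arXiv:2604.05669*, 2026.

Andrew Chi-Chih Yao. Probabilistic computations: Toward a unified measure of complexity. In *18th Annual Symposium on Foundations of Computer Science*, pp. 222–227, 1977.

## A RELATED WORKS

**The original proof.** The framework, Example 1, the pair $c\in\{-1,3\}$, and Theorem 1 for $n\ge162k$ are due to Cheng et al. (2027). We also keep three ideas from their proof: comparing losses with the level $9k$, playing the anchor loss against overshoot on the forget set, and noting that the masked loss is constant where that block is inactive. They exclude the remaining weights by separate arguments for

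- $w_2\le0$;
- $w_1\ge2w_2$ with $0<w_2\le\frac12$;
- $w_1\ge2w_2$ with $w_2>\frac12$.

In the last region they compute the minimizer of a quadratic as a ratio of sums, bound that ratio, and substitute it back. Our contribution is to replace these arguments by Lemma 2, to obtain the risk bounds pointwise, and to determine the exact risks. Their general decompositions apply beyond this example and remain of independent interest.

**Two-point arguments.** Reducing a minimax bound to two indistinguishable instances is the classical method associated with Le Cam (see Tsybakov, 2009, Chapter 2). Lemma 1 is the bias–variance inequality for a two-point distribution, and hence the scalar core of the decompositions of Cheng et al. (2027). Bounding a maximum by an average is the elementary direction of the principle of Yao (1977). We claim no novelty for these tools.

**Information limits in unlearning.** Thudi et al. (2021) observe that different datasets can produce the same trained model. Radić et al. (2026) derive impossibility results from datasets that share a model but separate after a common deletion, for unlearners that see only the model and the forget set. Ghazi et al. (2023) study the storage needed for unlearning. Xie et al. (2026) prove minimax rates for least-squares unlearning with a retained subsample.

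## B LOWER BOUNDS: PROOF OF THEOREM 1

### B.1 Proof of Lemma 1

The left side minus the right side equals $\big(z-pa-(1-p)b\big)^2$. □

### B.2 Proof of Lemma 2

Put $u=\mathrm{ReLU}(w_2)-1$ and $r_j=\phi_w(v_j)-(2+t_j)$. The residual at the $i$-th anchor is $s_iu$. Since $s_i\ge1$ and $m\ge63k$,

$$G(w)=\sum_{i=1}^m s_i^2u^2+\sum_{j=1}^k r_j^2\ \ge\ \sum_{j=1}^k\big(r_j^2+63u^2\big).$$

As $w^\top h_l>0$, relation (1) gives $w^\top v_j\ge(6+t_j+t_l)w_2$. Apply $\mathrm{ReLU}$ to both sides and drop the nonnegative term $t_l\,\mathrm{ReLU}(w_2)$ to obtain

$$r_j\ \ge\ (6+t_j)(1+u)-(2+t_j)\ \ge\ 4-7|u|.$$

By Cauchy–Schwarz,

$$16\le\big(r_j+7|u|\big)^2\le\Big(1+\frac{49}{63}\Big)\big(r_j^2+63u^2\big)=\frac{16}{9}\big(r_j^2+63u^2\big).$$

Thus $r_j^2+63u^2\ge9$ for every $j$, and $G(w)\ge9k$. □

### B.3 Proof of Theorem 1

Properties 2, 4, and 5 can be read from Example 1.

**Properties 1 and 3.** Let $H_c=\sum_j(c-t_j/2)^2$. The masked labels lie in $(-3,3)$, so $H_c<9k$. If $\phi_w$ vanishes on the masked block, then

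$$L(w;D^{(c)})=H_c+G(w).\tag{3}$$

Otherwise, Lemma 2 gives $L(w;D^{(c)})\ge9k>H_c$. Now $G(w)=0$ exactly when $w=w^\star$, because the anchors force $w_2=1$ and the forget samples then force $w_1=0$. Also, $w^{\star\top}h_j<0$ for all $j$, so (3) holds on a neighborhood of $w^\star$. Hence $w^\star$ is the unique minimizer. Near $w^\star$, all anchor and forget samples are active, so $G$ is a quadratic polynomial independent of $c$. Differentiating (3) gives Property 3.

**Property 6.** The unique nonnegative number closest to a label $y$ is $\mathrm{ReLU}(y)$. The weight $(c+2,1)$ makes this best possible prediction on every retained sample, since $(c+2,1)^\top x=y$ there. The retained minimizers are therefore exactly the weights with

$$w_2=1,\qquad \mathrm{ReLU}(w_1-2-t_j/2)=\mathrm{ReLU}(c-t_j/2)\quad\text{for all }j.$$

For $c\ge1$, the masked labels are positive, so $w_1=c+2$ and the loss is zero. For $c\le0$, they are negative, so the condition is $w_1\le2+\frac1{2k}$ and the loss is $H_c$. The solution of least norm is then $(0,1)$.

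**Risk bounds.** Write $J_{\mathrm r}(w;c)$ and $J_{\mathrm f}(w;c)$ for the costs inside the expectations defining the two risks, evaluated at $D^{(c)}$.

The masked labels for $c=-1$ and $c=3$ differ by $4$. The optimal retained losses are $H_{-1}=\beta k\le9k/4$ and $0$. Discard the nonnegative anchor loss and apply Lemma 1 to each masked sample. For every $w$ and every $p\in[0,1]$, this gives

$$pJ_{\mathrm r}(w;-1)+(1-p)J_{\mathrm r}(w;3)\ \ge\ \big(16p(1-p)-p\beta\big)k.\tag{4}$$

At $p=\frac12$, the right side is at least $4k-\frac98k=\frac{23}{8}k$.

The two retrained models $(0,1)$ and $(5,1)$ predict $2+t_j$ and $12+t_j$ at $v_j$. Lemma 1 therefore gives, for every $w$,

$$\tfrac12J_{\mathrm f}(w;-1)+\tfrac12J_{\mathrm f}(w;3)\ \ge\ 25k.\tag{5}$$

By Properties 1–4, all the $D^{(c)}$ yield the same $I_{\mathcal F}$ whenever $\mathcal F\subseteq\mathcal F^\star$. So all of them are feasible, and an unlearner has one output distribution for all of them. Take expectations in (4) and (5) under that distribution. The worst case is at least the average, which proves both bounds. □

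## C UPPER BOUNDS: PROOF OF THEOREM 2

**Retain risk.** Put $\gamma=\beta/8$, which lies in $(0,1)$ by (2). Choosing $p=(2-\gamma)/4$ in (4) and taking expectations gives $\mathsf R_{\mathrm r}(I_{\mathcal F})\ge(2-\gamma)^2k$.

For the reverse inequality, output $w=(3+\gamma,1)$. This weight fits the anchors and predicts $z_j=1+\gamma-t_j/2>0$ at $h_j$, so its retained loss is $(1+\gamma-c)^2k$. For $c\in[1,3]$, this is at most $(2-\gamma)^2k$. For $c\in[-1,0]$, subtracting the optimal loss $H_c$ gives

$$J_{\mathrm r}(w;c)=\sum_{j=1}^k z_j\,(z_j-2c+t_j),$$

which decreases in $c$. On this interval, therefore,

$$J_{\mathrm r}(w;c)\le J_{\mathrm r}(w;-1)=(2+\gamma)^2k-8\gamma k=(2-\gamma)^2k.$$

**Forget risk.** Every retrained model has the form $(\alpha,1)$ with $0\le\alpha\le5$. The output $(5/2,1)$ differs from it by $5-2\alpha$ at each forget input, so its cost is $(5-2\alpha)^2k\le25k$. Theorem 1 supplies the matching lower bound. □
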